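# Objective Bayesian Nets Beyond Triangles: A Sharp Threshold for Weakly Associated Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Landes and Williamson compute an objective Bayesian net triangle by triangle when the graph of the datasets is a tree with pendant triangles. We extend their theorem by admitting pieces of arbitrary shape, made up of positive two-variable tables with weak associations. The relevant quantity is the *load*, one quarter of the largest sum of log odds ratios at a variable. Suppose that each such piece has load at most $1/6$, or has load bounded below $1/2$ and sufficiently small individual odds-ratio logarithms. Then a net with auxiliary variables that approximates the maximum entropy function in total variation can be built in randomised polynomial time. Unless NP = RP, the constant $1/2$ is optimal.

## INTRODUCTION

Suppose that several datasets each measure some of the variables in a set $V$. Objective Bayesianism recommends combining them by adopting $P^\dagger$, the probability function of greatest entropy among those that reproduce every dataset distribution [1]. A Bayesian net representing $P^\dagger$ is an *objective Bayesian net* (OBN). For which collections of datasets can such a net be found efficiently?

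Landes and Williamson [2, Theorem 8] give an answer for what they call cc graphs, which are trees with triangles attached along edges. There the task splits into independent problems on the triangles, and for binary variables each is solved by a cubic equation. Their journal paper [3] develops further special cases. Being cc is a severe restriction: it excludes a cycle of length four, let alone a grid.

We show that the shape of the graph can be unrestricted wherever the observed associations are weak, and we find how weak they need to be. Call one quarter of the largest log odds ratio of a two-variable table its *association*. The *load* of a collection of such tables is the largest sum of associations at one variable. Our results are as follows.

* Theorem 6 extends the theorem of [2] to collections glued from single datasets, binary triangles and *weak* pieces. A weak piece consists of positive two-variable tables, on any graph and with any arities. Either its load is at most $1/6$, or its load is at most $1/2-\sigma$ and every association is at most $10^{-8}\sigma^5$. Given the pieces, an approximate OBN with auxiliary variables is found in randomised polynomial time.
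* Theorem 8 shows that, unless NP = RP, no constant above $1/2$ can take the place of $1/2$. This holds for binary variables and arbitrarily small associations.

So, for collections of individually small associations, the boundary of tractability lies where the log odds ratios at a variable sum to $2$. Unlike a triangle, a weak piece is fitted by convex optimisation, but with a polynomial bound on the running time.

Fitting a maximum entropy model to marginals is hard in general [4, 5]. Domke [6] showed how to fit the best model within a given set of rapidly mixing models. This yields $P^\dagger$ only if $P^\dagger$ lies in that set, and our main positive step is to certify this from the tables alone. Small-correlation expansions [7, 8] and Koralov's existence theorem on the lattice [9] treat a perturbative regime without locating a computational threshold. Recent results on learning Ising models [10, 11] place their hypotheses on the unknown interactions rather than on the observed marginals. We know of no earlier sharp threshold in terms of the load.

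After fixing notation, we compare the interactions of a model with its associations. We then treat weak collections, glue pieces together, and finally prove hardness.

## ASSOCIATION AND LOAD

Let $|V|=n$. Variables take finitely many values, and $x$ denotes an assignment to $V$. Dataset distributions are given as full rational tables, and any two agree on their common variables. A probability function is *calibrated* if it has these tables as marginals, and the collection is *consistent* if a calibrated function exists. We write $H$ for entropy and $\mathrm{KL}$ for relative entropy, with natural logarithms.

The graph $\mathcal G$ joins two variables whenever some dataset measures both. In [2] an edge may be omitted if a dataset displays an independence. We retain such edges, and read the theorem of [2] accordingly, because they carry constraints. For example, let balanced binary variables $A,B$ be measured as independent, and let each have correlation $0.05$ with a balanced binary $C$. A net on the path $A-C-B$ would give $A$ and $B$ correlation $0.0025$, so it would not be calibrated.

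For a real table $T$, define the seminorm
$$\|T\|=\tfrac14\max_{a,a',b,b'}\big|T(a,b)-T(a',b)-T(a,b')+T(a',b')\big|.$$
A collection is *pairwise* if each dataset is a strictly positive table $P^*_{uv}$ on two variables. Its associations are $\rho_{uv}=\|\log P^*_{uv}\|$, and its load is $\max_v\sum_{u\sim v}\rho_{uv}$, where $\sim$ is adjacency in $\mathcal G$. For balanced binary variables, $\tanh\rho_{uv}$ is the absolute correlation.

Fix $0<\sigma\le 1/2$ and put $\eta=10^{-8}\sigma^5$. A pairwise collection is *$\sigma$-weak* if one of the following holds.

* **(W1)** The load is at most $1/6$.
* **(W2)** The load is at most $1/2-\sigma$, and every association is at most $\eta$.

For instance, (W1) covers a square grid of any size whose odds ratios are at most $1.18$. We have not optimised $\eta$.

An *$\varepsilon$-OBN* is a Bayesian net on $V$, and possibly auxiliary variables, whose marginal on $V$ is within total variation distance $\varepsilon$ of $P^\dagger$. Each conditional table is either listed or given in logistic form, that is, as proportional to the exponential of a sum with one term for each parent and one for the vertex itself. Such a net can be sampled efficiently.

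## PAIR MODELS

A *pair model* on $\mathcal G$ is a probability function
$$Q(x)\propto\exp\Big(\sum_v\theta_v(x_v)+\sum_{uv\in\mathcal G}J_{uv}(x_u,x_v)\Big).$$
Put $\gamma_{uv}=\|J_{uv}\|$ on edges and $\gamma_{uv}=0$ otherwise, and let $\Gamma=(\gamma_{uv})$. The *width* of $Q$ is the largest row sum of $\Gamma$. Width below $1$ is a form of Dobrushin's condition [12].

In this section the width is at most $j<1$ and the entries of $\Gamma$ are at most $\beta\le1$. Let $D=\sum_{k\ge0}\Gamma^k$. Its row sums are at most $1/(1-j)$, and the entries of $D-I$ and of $\Gamma D\Gamma$ are at most $\beta/(1-j)$. Conditioning on some variables, or changing the $\theta_v$, replaces $\Gamma$ by a submatrix. Our estimates therefore hold for the resulting models with the same $D$.

Write $\operatorname{osc}f=\max f-\min f$. Recall that $|\mathrm{Cov}(f,h)|\le\frac14\operatorname{osc}f\operatorname{osc}h$. If $q'\propto qe^f$, then
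$$|E_{q'}h-E_qh|\le\tfrac14\operatorname{osc}f\operatorname{osc}h,\qquad|\log q'-\log q|\le\operatorname{osc}f,\tag{1}$$
where the first bound follows by differentiating along $qe^{tf}$. So a change in $x_w$ moves the law of $x_u$, given all other variables, by at most $\gamma_{uw}$ in total variation. It moves the logarithm of each of these conditional probabilities by at most $4\gamma_{uw}$.

A *sweep* resamples each variable in turn given all the others. Couple two runs optimally at every update. A sweep then multiplies the largest probability of disagreement at a variable by at most $j$. Hence, from any start,
$$L\text{ sweeps give a law within total variation distance }nj^L\text{ of }Q.\tag{2}$$

Let $\delta_z(f;x)$ be the oscillation of $f$ when only coordinate $z$ of $x$ varies, and let $\delta_z(f)=\max_x\delta_z(f;x)$. The first lemma is a variant of Föllmer's covariance estimate [13] in which one factor is averaged.

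**Lemma 1.** *For all functions $f,h$,*
$$|\mathrm{Cov}_Q(f,h)|\le\tfrac14\sum_{w,z}\delta_w(f)\,D_{wz}\,E_Q[\delta_z(h;x)].$$

**Proof:** Let $E_z$ denote expectation over $x_z$ given the other variables, and let $T=\frac1n\sum_zE_z$. We have $\delta_z(E_zf)=0$, and (1) gives $\delta_w(E_zf)\le\delta_w(f)+\gamma_{zw}\delta_z(f)$ for $w\ne z$. As vectors, then, $\delta(Tf)\le(I-\frac1n(I-\Gamma))\delta(f)$.

It follows that $U=\frac1n\sum_{k\ge0}T^k(f-Ef)$ converges, with $\delta(U)\le D\delta(f)$ and $\sum_z(U-E_zU)=f-Ef$. Thus $\mathrm{Cov}(f,h)=\sum_zE[\mathrm{Cov}_z(U,h)]$, where $\mathrm{Cov}_z$ is the conditional covariance. Finally, $|\mathrm{Cov}_z(U,h)|\le\frac14\delta_z(U)\delta_z(h;x)$. ■

For all $u\neq v$, adjacent or not, let $g_{uv}=\|\log Q_{uv}\|$ be the association in the marginal of $Q$. Put $g_{vv}=0$. Part (ii) below is an inequality of Ornstein–Zernike type. Its point is that the actual associations appear on the right.

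**Lemma 2.** *Let $\mathcal E=660\sqrt\beta\,(1-j)^{-3/2}$. For $u\ne v$:*

*(i) $|g_{uv}-\gamma_{uv}|\le(\Gamma D\Gamma)_{vu}$;*

*(ii) $|g_{uv}-\gamma_{uv}|\le\sum_wg_{vw}\gamma_{wu}+e_{vu}$, where $0\le e_{vu}\le\beta\mathcal E$ and $\sum_ue_{vu}\le\mathcal E$.*

**Proof:** Fix values $a,a'$ of $v$ and $b,b'$ of $u$. Put
$$f_w=J_{vw}(a,\cdot)-J_{vw}(a',\cdot),\qquad h_w=J_{uw}(b,\cdot)-J_{uw}(b',\cdot).$$
Their oscillations are at most $4\gamma_{vw}$ and $4\gamma_{uw}$. Let $f$ and $h$ be the sums of $f_w(x_w)$ and $h_w(x_w)$ over $w\ne u,v$.

The models $Q_t\propto Q(\cdot\mid x_v=a')e^{t(f_u+f)}$ run from $Q(\cdot\mid a')$ at $t=0$ to $Q(\cdot\mid a)$ at $t=1$. Differentiating $\log[Q_t(x_u=b)/Q_t(x_u=b')]$ shows that the alternating sum of $\log Q_{uv}-J_{uv}$ over the four chosen cells is
$$\Delta=\int_0^1\big(E_t[f\mid x_u=b]-E_t[f\mid x_u=b']\big)\,dt.\tag{3}$$
Since $\|\cdot\|$ is a seminorm, it suffices to bound $|\Delta|/4$.

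(i) We have $Q_t(\cdot\mid b)\propto Q_t(\cdot\mid b')e^h$. Interpolating again writes the integrand of (3) as an average of covariances of $f$ and $h$. By Lemma 1, each is at most $4(\Gamma D\Gamma)_{vu}$ in absolute value.

(ii) Fix $t$ and put
$$R_b(x)=\frac{Q_t(x_u=b\mid\text{all other variables})}{Q_t(x_u=b)}.$$
The integrand of (3) equals $\mathrm{Cov}_t(f,R_b-R_{b'})$. We compare $R_b-R_{b'}$ with $h$, which differs from $\log R_b-\log R_{b'}$ by a constant.

Let $K=e^4$. As $E_tR_b=1$ and $\delta_z(\log R_b)\le4\gamma_{uz}$, we have $R_b\le K$ and $\delta_z(R_b)\le4K\gamma_{uz}$. Lemma 1 gives $\mathrm{Var}_tR_b\le4K^2\beta/(1-j)$, so
$$E_t|R_b-1|\le2K\sqrt{\beta/(1-j)}.$$
The same bounds hold for $b'$.

Put $W=R_b-R_{b'}-h$. When coordinate $z$ of $x$ varies, an increment of $R_b$ equals the increment of $\log R_b$ times a number within $4K\beta$ of $R_b(x)$, by the mean value theorem. Therefore
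$$\delta_z(W;x)\le4\gamma_{uz}\big(|R_b(x)-1|+|R_{b'}(x)-1|+8K\beta\big).$$
Thus $E_t\delta_z(W;x)\le4\gamma_{uz}\zeta$, where $\zeta=12K\sqrt{\beta/(1-j)}$. Lemma 1 now yields
$$|\mathrm{Cov}_t(f,W)|\le4\zeta(\Gamma D\Gamma)_{vu}.$$

It remains to integrate $\mathrm{Cov}_t(f,h)=\frac d{dt}E_th-\mathrm{Cov}_t(f_u,h)$. As $h$ does not depend on $x_u$, Lemma 1 gives $|\mathrm{Cov}_t(f_u,h)|\le4\gamma_{uv}\beta/(1-j)$. Applying (1) to the law of each single variable $x_w$ gives
$$|E_1h-E_0h|\le\sum_{w\neq u,v}|E_1h_w-E_0h_w|\le4\sum_wg_{vw}\gamma_{wu}.$$
So (ii) holds with $e_{vu}=\zeta(\Gamma D\Gamma)_{vu}+\gamma_{uv}\beta/(1-j)$. The two bounds on $e_{vu}$ follow from $(\zeta+\beta)/(1-j)\le\mathcal E$, since $12e^4+1<660$. ■

## WEAK COLLECTIONS

We now reverse the direction of inference, and bound the interactions of $P^\dagger$ in terms of the data.

**Proposition 3.** *Every $\sigma$-weak collection is consistent, and its $P^\dagger$ is a pair model on $\mathcal G$ of width at most $1-\sigma$.*

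**Proof:** Under (W1), let $\mathcal K$ be the set of pair models on $\mathcal G$ of width at most $0.3$. Under (W2), let $\mathcal K$ consist of those of width at most $1-\sigma$ with all $\gamma_{uv}\le3\eta$.

*Step 1: if the edge marginals of $Q\in\mathcal K$ satisfy the relevant condition, then the inequalities defining $\mathcal K$ are strict.* Under (W1), Lemma 2(i) bounds the width by $1/6+0.3^2/0.7<0.3$.

Under (W2), take $j=1-\sigma$ and $\beta=3\eta$, so that $\mathcal E\le\sigma/8$. Fix $v$ and write
$$j_v=\sum_{u\sim v}\gamma_{uv},\qquad r_v=\sum_{u\sim v}g_{uv},\qquad n_v=\sum_{u\not\sim v}g_{uv}.$$
Lemma 2(ii) bounds $\gamma_{uv}$ when $u\sim v$. When $u\not\sim v$ it bounds $g_{uv}$, because then $\gamma_{uv}=0$. Adding these bounds gives
$$j_v+n_v\le r_v+j(r_v+n_v)+\mathcal E.$$
The unmeasured associations $n_v$ can be dropped, since $j<1$. Hence
$$j_v\le(1+j)r_v+\mathcal E\le(2-\sigma)(\tfrac12-\sigma)+\sigma/8<1-\sigma.$$

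Next let $g^*$ be the largest of all the $g_{uv}$. If it occurs on an edge, then $g^*\le\eta$. Otherwise Lemma 2(ii) gives $g^*\le jg^*+\beta\mathcal E$, so $g^*\le\beta/8<\eta$. On every edge, therefore, $\gamma_{uv}\le\eta+j\eta+\beta\mathcal E<3\eta$.

*Step 2: continuation.* For $t\in[0,1]$ consider the tables $P^t_{uv}=(1-t)P^*_uP^*_v+tP^*_{uv}$. Each row of $P^t_{uv}$ is a non-negative combination of rows of $P^*_{uv}$. The ratio of two of its entries thus lies between the extreme ratios for those columns in $P^*_{uv}$. So no association exceeds its original value, and the tables $P^t$ satisfy the same condition as the data.

Let $\mathcal T$ be the set of $t$ for which some $Q\in\mathcal K$ has these tables as marginals. The product function shows that $0\in\mathcal T$.

Choose a reference value for each variable, and normalise $\theta_v$ and $J_{uv}$ to vanish whenever an argument takes its reference value. Let $p_{\min}$ be the least single-variable probability in the data. A model in $\mathcal K$ with these single-variable marginals has all its one-variable conditional probabilities at least $e^{-4}p_{\min}$. Consequently
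$$|J_{uv}|\le4,\qquad|\theta_v|\le4+\lceil\log(1/p_{\min})\rceil.\tag{4}$$
By compactness, $\mathcal T$ is closed.

The normalised parameters form a minimal exponential family. Its mean parameters are the one- and two-variable probabilities of non-reference values, and these are coordinates for edge tables that agree on overlaps. The map from parameters to mean parameters has a positive definite Jacobian, so it is locally invertible. By Step 1, $\mathcal T$ is therefore open in $[0,1]$.

Hence $1\in\mathcal T$, and some $Q\in\mathcal K$ is calibrated. Every calibrated $P$ has $E_P\log Q=E_Q\log Q$, so $H(Q)-H(P)=\mathrm{KL}(P\|Q)\ge0$. Thus $Q=P^\dagger$. ■

The fitting step is Domke's method [6], which Proposition 3 makes applicable.

**Proposition 4.** *Fix $\sigma$. Given a $\sigma$-weak collection and $\varepsilon>0$, a randomised algorithm returns, with probability at least $1-\varepsilon$, a pair model $Q$ on $\mathcal G$ of width at most $1-\sigma$ with $\mathrm{KL}(P^\dagger\|Q)\le\varepsilon$. Its running time is polynomial in the input size and $1/\varepsilon$.*

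**Proof:** Let $\Theta$ be the set of normalised parameters that satisfy (4) and have width at most $1-\sigma$. With an extra coordinate bounding each $\gamma_{uv}$, it is described by polynomially many linear inequalities. Projection onto $\Theta$ is therefore a convex quadratic programme, solvable in polynomial time. The diameter $R$ of $\Theta$ is polynomial in the input size.

The function $\mathrm{KL}(P^\dagger\|Q)$ is convex in the $N$ parameters, and its minimum on $\Theta$ is zero by Proposition 3. Its gradient is the difference between the mean parameters of $Q$ and those of the data. By (2) and Hoeffding's inequality, sampling estimates this gradient to any inverse polynomial error $\zeta$, with exponentially small failure probability.

After $T$ steps of projected gradient descent with step size $R/\sqrt{NT}$, the average iterate has objective value $O(R\sqrt{N/T}+R\zeta)$. This is the standard bound [14, §3.1], with the gradient errors added. Polynomial values of $T$ and $1/\zeta$ suffice. ■

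Auxiliary variables can be avoided if the error is measured per variable.

**Corollary 5.** *Fix $\sigma$ and $0<\varepsilon\le1$. For a $\sigma$-weak collection, one can find in randomised polynomial time a Bayesian net $\mathcal B$ on $V$ alone, with listed tables, such that $\mathrm{KL}(P^\dagger\|\mathcal B)\le\varepsilon n$. Each vertex has $O_\sigma(1/\varepsilon)$ parents.*

**Proof:** Take $Q$ from Proposition 4, and number the variables. Let the parents of $i$ be those $w<i$ with $D_{iw}>\tau$. There are at most $1/(\sigma\tau)$ of them. Give $\mathcal B$ the corresponding conditional probabilities of $Q$.

For $w<i$, apply Lemma 2(i) after conditioning on the other predecessors of $i$. Since $\Gamma+\Gamma D\Gamma=D-I$, changing $x_w$ changes $\log Q(x_i\mid x_{<i})$ by at most $4D_{iw}$.

Fix the values of the parents, and put $R_b=Q(x_i=b\mid x_{<i})/Q(x_i=b\mid\text{parents})$. Then $R_b$ has mean $1$, is at most $K=e^{4/\sigma}$, and has $\delta_w(R_b)\le4KD_{iw}$. Lemma 1 gives $\mathrm{Var}\,R_b\le4K^2\tau/\sigma^2$. Bounding relative entropy by chi-squared divergence at each vertex, we get
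$$\mathrm{KL}(Q\|\mathcal B)\le4nK^2\tau/\sigma^2.$$
Choose $\tau$ to make the right side $\varepsilon n/4$. As $|\log(Q/\mathcal B)|\le4n/\sigma$, Pinsker's inequality gives $\mathrm{KL}(P^\dagger\|\mathcal B)\le\varepsilon n/2$ once $\mathrm{KL}(P^\dagger\|Q)$ is a small enough constant.

Each table entry is the mean, given the parents, of $Q(x_i=b\mid\text{all other variables})$. This quantity varies by a factor of at most $e^4$. By (2), sampling estimates every entry to relative error $\varepsilon/10$. After normalising the tables, this adds at most $\varepsilon n/2$ to the relative entropy. ■

## GLUING PIECES

A *piece* is a collection of dataset distributions, or marginals of them, of one of three kinds:

* a single table;
* three consistent two-variable tables forming a triangle on binary variables;
* a $\sigma$-weak collection.

A *$\sigma$-decomposition* is a sequence of pieces, with variable sets $W_1,\dots,W_k$, that meets two conditions. First, every dataset is a marginal of a table in some piece. Second, for $i\ge2$, the set $S_i=W_i\cap\bigcup_{l<i}W_l$ lies within one table of piece $i$ and within one table of an earlier piece. Put $S_1=\emptyset$.

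A cc graph on binary variables has a decomposition with no weak pieces: list the edges of the tree outwards from a root, and then the triangles. So the next theorem contains [2, Theorem 8]. The product formula in it is the classical one for reducible log-linear models [15]. What is new is that pieces of arbitrary treewidth can be handled.

**Theorem 6.** *Fix $\sigma$. A collection with a $\sigma$-decomposition is consistent, and*
$$P^\dagger(x)=\prod_{i=1}^kP_i^\dagger(x_{W_i\setminus S_i}\mid x_{S_i}),\tag{5}$$
*where $P_i^\dagger$ is the entropy maximiser of piece $i$ alone. Given the decomposition, an $\varepsilon$-OBN can be constructed with probability at least $1-\varepsilon$, in time polynomial in the input size and $1/\varepsilon$. The pieces are solved independently, and only the weak ones involve optimisation or auxiliary variables.*

**Proof:** Each $P_i^\dagger$ exists, by assumption or by Proposition 3. The marginal on $S_i$ is prescribed identically in piece $i$ and in an earlier piece. By induction, the right side of (5) has marginal $P_i^\dagger$ on each $W_i$, so it is calibrated. Every calibrated $P$ satisfies
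$$H(P)\le\sum_i\big(H(P_{W_i})-H(P_{S_i})\big)\le\sum_i\big(H(P_i^\dagger)-H(P_{S_i})\big).$$
The terms $H(P_{S_i})$ are fixed by the data, and the product attains the bound. This proves (5).

Now compute for each piece a function $Q_i$ within total variation distance $\varepsilon/4k$ of $P_i^\dagger$. A single table needs no work. For a triangle, approximate the root of the cubic in [2], unless calibration already determines the function. For a weak piece, use Proposition 4 and Pinsker's inequality, with failure probability at most $\varepsilon/k$.

For the first two kinds, the chain rule writes $Q_i(\cdot\mid x_{S_i})$ as a net. For a weak piece, hold $S_i$ fixed and unroll $L=\lceil\sigma^{-1}\log(2kn/\varepsilon)\rceil$ sweeps from a fixed assignment. Each update becomes a vertex. Its parents are the latest copies of its neighbours, and its table is logistic. The copies in the last sweep are identified with $W_i\setminus S_i$. By (2), this net is within $\varepsilon/2k$ of $Q_i(\cdot\mid x_{S_i})$ for every $x_{S_i}$.

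Averaged over $x_{S_i}$ under $P_i^\dagger$, the distance between the conditionals of $Q_i$ and $P_i^\dagger$ is at most twice the distance between these functions. Coupling piece by piece gives total error at most $k(\varepsilon/2k+\varepsilon/2k)=\varepsilon$. ■

**Computational Complexity.** The net has $O(\sigma^{-1}n\log(kn/\varepsilon))$ vertices. No vertex has more parents than the degree in $\mathcal G$ of the variable it copies. Treewidth enters neither the size of the net nor the running time.

## ABOVE THE THRESHOLD

The constant $1/2$ arose from the inequality $j\le(1+j)r$, and might look like an artefact of the proof. It is not. Pairs that are measured and found almost independent can force large interactions, and this produces a block of variables with two phases. We use the phases as bits, as in Sly's hardness proof for the hard-core model [16].

A *block* consists of $2^d$ groups of $M$ variables with values $\pm1$, where $M$ is odd. Groups are indexed by $a\in\{0,1\}^d$, and $s_a$ is the mean of group $a$. For a law $G$ on the block, let $G^0$ and $G^1$ be $G$ conditioned on $s_0>0$ and on $s_0<0$.

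**Lemma 7.** *Let $c>1/2$. There are constants $d$, $c'<c$ and $\omega>0$ such that the following holds for every large odd $M$. The block carries a graph containing all pairs within group $0$, and a pair model $G$ on this graph which is invariant under $x\mapsto-x$, such that:*

*(a) the two-variable marginals of $G^0$ are rational, computable in time polynomial in $M$, and have entries bounded below by a positive constant;*

*(b) on the edges of the graph, these marginals have associations $O(1/M)$ and load at most $c'$;*

*(c) $m_M=E_{G^0}s_0$ has a positive limit, and $E_{G^0}\exp(\omega M(s_0-m_M)^2)\le2$.*

**Proof:** *A polynomial.* Choose $m\in(0,1)$ such that $\nu=1-m^2$ satisfies $c\nu>1/2$. Put $\lambda=\operatorname{artanh}(m)/m>1$ and $\alpha=\lambda\nu<1$.

With $C_i$ the Catalan numbers, the power series $\sum_i(-1)^iC_it^{2i+1}$ solves $p/(1-p^2)=t$ and has radius of convergence $1/2$. Its partial sums $p_K$, of degree $2K+1$, are thus unbounded at any point of $(1/2,c\nu)$. Choose $K$ so that $|p_K|>\alpha$ at such a point. Let $r<c\nu$ be the least positive number with $|p_K(r)|=\alpha$.

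Define $p(t)=\pm p_K(rt)$, with the sign that makes $p(1)=\alpha$. Then $p$ is odd, $|p|<\alpha$ on $(-1,1)$, and
$$\frac{p(t)}{1-p(t)^2}=\pm rt+t^{2K+3}h(t),\tag{6}$$
where $h$ is bounded on $[-1,1]$.

*A matrix.* Let $A$ be the adjacency matrix of the cube $\{0,1\}^d$, divided by $d$. Call two groups *near* if their distance is odd and at most $2K+1$. The matrix $B=p(A)/\nu$ is supported on near pairs. Its largest eigenvalue is $\lambda$, which is simple and has a constant eigenvector. Put
$$S=(I-\nu B)^{-1}-I=\frac{p}{1-p^2}(A)+\frac{p^2}{1-p^2}(A).$$
As the cube is bipartite, the first summand lives on odd distances and the second on even distances.

Each diagonal entry of a function $\psi(A)$ equals $E\psi(X)$, where $X$ is the mean of $d$ independent random signs. Hence $S_{00}=O(EX^2)=O(1/d)$. Also, each row of $A^{2K+3}h(A)$ has squared Euclidean norm $O(EX^{4K+6})=O(d^{-2K-3})$. A group is near to $O(d^{2K+1})$ others. By (6) and the Cauchy–Schwarz inequality,
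$$\frac1\nu\Big(|S_{00}|+\sum_{b\text{ near }a}|S_{ab}|\Big)\le\frac r\nu+O(1/d).\tag{7}$$
Fix $c'$ with $r/\nu<c'<c$, and then $d$ so that the left side of (7) is below $c'$.

Replace the coefficients of the odd polynomial $p/\nu$ by nearby rationals. Redefine $\lambda$ as the largest eigenvalue of the new $B$, and $m>0$ by $m=\tanh\lambda m$, and update $\nu$ and $S$. By continuity, the stated properties of $B$ persist and the left side of (7) stays below $c'$.

*The model.* Join two variables if their groups are near, or if both lie in group $0$. Let
$$G(x)\propto\prod_{\{u,v\}}\big(1+B_{a(u)a(v)}x_ux_v/M\big),$$
where $a(u)$ is the group of $u$. The weight depends only on the vector $s$ of group means. Summing over its $(M+1)^{2^d}$ values computes the marginals in (a).

Up to a constant factor, $G(x)=\exp(\frac M2s^\top Bs+O(1/M))$. By Stirling's formula, the law of $s$ has exponential rate
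$$\varphi(s)=\tfrac12s^\top Bs-\sum_a\mathcal I(s_a),\qquad\mathcal I(t)=\int_0^t\operatorname{artanh}.$$
We have $\varphi(s)\le\sum_a(\lambda s_a^2/2-\mathcal I(s_a))$, with equality only for constant $s$. So $m\mathbf1$ is the unique maximiser of $\varphi$ on $\{s_0\ge0\}$. The Hessian there is $B-I/\nu$, which is negative definite because $\lambda\nu<1$. Thus $\varphi(m\mathbf1)-\varphi(s)$ is at least a constant times $|s-m\mathbf1|^2$ on that set.

Near $m\mathbf 1$, Stirling's formula gives the $G^0$-probability of $s$ as $M^{-2^{d-1}}e^{M(\varphi(s)-\varphi(m\mathbf1))}$ times a factor that converges uniformly to a positive continuous function. Elsewhere the probability is at most a polynomial in $M$ times the same exponential. Therefore $\sqrt M(s-m\mathbf1)$ has uniformly sub-Gaussian tails and converges to a centred normal law with covariance $(I/\nu-B)^{-1}=\nu(I+S)$. This proves (c).

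By exchangeability within groups, distinct variables in groups $a,b$ have means $m+o(1)$ and covariance $(\nu S_{ab}+o(1))/M$, also when $a=b$. This gives the lower bound in (a). Two $\pm1$ variables with such means and small covariance $q$ have association $(1+o(1))|q|/\nu^2$. Here this is $|S_{ab}|/(\nu M)+o(1/M)$, so (7) gives (b). ■

We now hide a graph colouring in a rare event. Permuting the colours at random makes the marginals independent of the colouring, a device also used in [17].

**Theorem 8.** *Fix $c>1/2$ and $\eta_0>0$. Consider consistent pairwise collections on binary variables, with load at most $c$ and all associations at most $\eta_0$. Unless NP = RP, no randomised polynomial-time algorithm samples from within total variation distance $1/2$ of $P^\dagger$ for all such collections. In particular, none constructs a $1/4$-OBN with probability at least $0.9$.*

**Proof:** We reduce from 3-colourability of a connected graph on $k$ vertices, where $k$ may be assumed large. Let $M$ be the least odd integer at least $k^{18}$, and put $\delta=1/(k^2M)$. Implied constants depend only on $c$.

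*The datasets.* Take a block from Lemma 7 for each pair $(u,a)$ of a vertex and a colour. Two distinct blocks are *linked* if their vertices are equal or adjacent. Measure the edges within each block, and all pairs of group-$0$ variables from linked blocks.

Let $y_i=0$ if $s_0>0$ in block $i$, and $y_i=1$ otherwise. Write $G^y=\bigotimes_iG^{y_i}$.

Suppose that the graph is 3-colourable, and fix a colouring. Define a law $\pi^*$ for $y$ as follows. With probability $1-\delta$, take $y=0$. Otherwise, permute the colours uniformly at random and take the indicator vector of the resulting colouring. The datasets are the measured marginals of $P^*=\sum_y\pi^*(y)G^y$.

Under $\pi^*$ we have $Ey_i=\delta/3$. For linked blocks, $Ey_iy_l=\delta/6$ if they differ in both vertex and colour, and $Ey_iy_l=0$ otherwise. So the tables can be computed in polynomial time without knowing the colouring.

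Each table is within $O(\delta)$ of the corresponding marginal of $\bigotimes_iG^0$, and each variable has $O(kM)$ neighbours. By Lemma 7, the load is at most $c'+O(1/k)\le c$ and the associations are $O(1/M)\le\eta_0$.

*$P^\dagger$ is nearly a mixture of phases.* Let $\pi$ be the law of $y$ under $P^\dagger$. Put
$$t=\pi(y\ne0),\qquad\kappa_y=\mathrm{KL}\big(P^\dagger(\cdot\mid y)\,\|\,G^y\big),\qquad\kappa=\sum_y\pi(y)\kappa_y.$$
Let $\bar G=\bigotimes_iG$. Its logarithm is a sum of functions of measured pairs, so $P^\dagger$ minimises $\mathrm{KL}(\cdot\|\bar G)$ among calibrated functions. Under $\bar G$, the vector $y$ is uniform and the law given $y$ is $G^y$. Comparing $P^\dagger$ with $P^*$ by the chain rule gives
$$\kappa\le H(\pi)-H(\pi^*)\le t\log M+2/M+3kt\le4kt+2/M.\tag{8}$$
Here we bounded the entropy of the event $y\ne0$ by its cross-entropy with a coin of bias $1/M$.

In block $i$, put $z_i=(m_M-s_0)/(2m_M)$ and $\xi_i=z_i-y_i$. Under $G^y$ the $\xi_i$ are independent and centred, and their variance does not depend on $y$. By Lemma 7(c), $\sqrt M\xi_i$ and $M\xi_i\xi_l$ have uniformly sub-exponential tails.

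If $Y$ is such a variable under a law $\mu$, then $\log E_\mu e^{\theta(Y-E_\mu Y)}=O(\theta^2)$ for $|\theta|$ below a constant. The variational formula for relative entropy then gives, for any law $\mu'$,
$$|E_{\mu'}Y-E_\mu Y|=O\Big(\sqrt{\mathrm{KL}(\mu'\|\mu)}+\mathrm{KL}(\mu'\|\mu)\Big);$$
compare [18]. Apply this for each $y$ and average, using the Cauchy–Schwarz inequality. Writing $E^\dagger$ and $E^*$ for expectation under $P^\dagger$ and $P^*$, we obtain
$$\begin{aligned}|E^\dagger\xi_i|&=O\big((\sqrt\kappa+\kappa)/\sqrt M\big),\\|E^\dagger y_i\xi_l|&=O\big((\sqrt{t\kappa}+\kappa)/\sqrt M\big),\\|E^\dagger\xi_i\xi_l-E^*\xi_i\xi_l|&=O\big((\sqrt\kappa+\kappa)/M\big).\end{aligned}\tag{9}$$
The factor $t$ appears in the second line because $y_i$ vanishes when $y=0$.

Calibration gives $E^\dagger z_i=\delta/3$. Hence
$$t\le\sum_iE^\dagger y_i\le k\delta+O\big(k(\sqrt\kappa+\kappa)/\sqrt M\big).$$
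Substituting in (8) yields $\kappa\le6/M+O(k^2(\sqrt\kappa+\kappa)/\sqrt M)$. Thus $\kappa=O(k^4/M)$, and then $t=O(k^3/M)$.

If $i$ and $l$ are equal or linked, calibration also gives $E^\dagger z_iz_l=E^*z_iz_l$. Expand $z_i=y_i+\xi_i$, and use (9) together with $E^*y_i\xi_l=0$. For these $i,l$ we find
$$|E^\dagger y_iy_l-E^*y_iy_l|=O(k^4M^{-3/2})=O(\delta/k^3).\tag{10}$$

*Reading off a colouring.* With $uw$ ranging over the edges of the input graph, define
$$\Phi(y)=\sum_u\sum_{a<b}y_{ua}y_{ub}+\sum_{uw}\Big[\sum_ay_{ua}y_{wa}+\Big(\sum_ay_{ua}-\sum_ay_{wa}\Big)^2\Big].$$
This is a non-negative integer. As the graph is connected, it vanishes exactly when $y=0$ or $y$ is the indicator of a proper colouring. In particular, $E^*\Phi=0$.

The form $\Phi$ involves only equal or linked blocks, and the absolute values of its coefficients sum to $O(k^2)$. By (10), $\pi(\Phi\ne0)\le E^\dagger\Phi=O(\delta/k)$. Taking $i=l$ in (10) gives $t\ge\delta/3-O(\delta/k^3)$. So under $P^\dagger$, the vector $y$ is a proper colouring with probability at least $\delta/4$.

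Finally, take $20/\delta$ disjoint copies of the collection. The size remains polynomial in $k$, the load and associations are unchanged, and the entropy maximiser is the product of the copies. With probability at least $1-e^{-5}$, some copy displays a proper colouring. A sampler with error at most $1/2$ therefore finds one with probability above $0.49$.

On an arbitrary input graph, write down the tables by the same formulas, run the sampler for its allotted time, and accept only if a proper colouring appears. This places 3-colourability in RP. ■

## CONCLUSIONS AND FUTURE RESEARCH

The piecewise construction of an OBN extends well beyond trees of triangles. Pairwise pieces of any shape can be added if their load is at most $1/6$, or is bounded below $1/2$ with small enough associations. Such pieces are automatically consistent, and they yield approximate nets in randomised polynomial time. Above $1/2$ the task is intractable unless NP = RP.

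We leave three questions open: i) whether the bound on individual associations can be dropped for loads between $1/6$ and $1/2$, ii) what the threshold is for weak pieces whose datasets measure three or more variables, and iii) whether hardness just above $1/2$ persists on graphs of bounded degree, since our instances have growing degree.
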